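\documentclass[11pt,letterpaper,abstract=true]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\load}{load}

\title{A Short Proof of the $(1.4353+\varepsilon)$-Approximation for
Contiguous Monotone Moldable Job Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edler, Jansen, and Ohnesorge (2026) proved that contiguous scheduling of $n$
monotone moldable jobs on $m$ identical machines, with the makespan objective,
can be approximated within
$\frac{2\sqrt e}{2\sqrt e-1}+\varepsilon\approx1.4353+\varepsilon$ in time
$O(nm\log\frac1\varepsilon)$. We give a short, self-contained proof of this
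theorem, using a simpler algorithm. After the known knapsack step and a first
shelf, one greedy rule places all but one of the remaining big jobs. For the last
job we count the idle machines at each point in time, and a single integral gives
the constant. The ratio and the running time are unchanged, and the guarantee
again holds against the non-contiguous optimum.
\end{abstract}

{\small\noindent\textbf{Keywords.} Moldable Jobs, Makespan, Approximation
Algorithms.}

\section{Introduction}

An instance of Contiguous Monotone Moldable Job Scheduling (CMMJS) consists of
$n$ jobs and $m$ identical machines. On $k\in[m]$ machines, job $j\in[n]$ takes
time $t_j(k)\in\mathbb Q_{>0}$ and has work $w_j(k)\coloneqq k\,t_j(k)$. Jobs are
\emph{monotone}: $t_j$ is non-increasing and $w_j$ is non-decreasing. A schedule
gives each job a number of machines and a start time, so that at most $m$
machines are in use at any moment. In a \emph{contiguous} schedule, each job
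moreover occupies an interval of machines, and jobs running at the same time
occupy disjoint intervals. The task is to find a contiguous schedule of minimum
makespan. We write $\opt$ for the minimum makespan over \emph{all} schedules,
which is a lower bound on the contiguous optimum.

Scheduling monotone moldable jobs is strongly NP-hard~\cite{JL18}. The
non-contiguous problem has a polynomial-time approximation
scheme~\cite{JT08,JL18}, and the contiguous problem has a pseudo-polynomial
$(\frac54+\varepsilon)$-approximation~\cite{JR19}, but both have very large
exponents. Fast algorithms are listed in Table~\ref{tab:ratios}. Mouni\'e, Rapine,
and Trystram~\cite{MRT07} obtained the ratio $\frac32+\varepsilon$ by distributing
the jobs over shelves with a knapsack problem. Later work reduced the dependence
on $m$~\cite{JL18,GJO23} and removed the $\varepsilon$~\cite{WZC23}. Jansen and
Ohnesorge~\cite{JO26} went below $\frac32$ with a three-choice knapsack problem.
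Edler, Jansen, and Ohnesorge~\cite{EJO26} then sharpened the analysis of that
algorithm.

\begin{table}[ht]
\centering
\caption{Some fast algorithms for monotone moldable jobs.}\label{tab:ratios}
\begin{tabular}{llll}
\toprule
Ratio & Running time & Contiguous & Reference\\
\midrule
$3/2+\varepsilon$ & $O(nm\log(1/\varepsilon))$ & yes (see \cite{JO26}) & \cite{MRT07}\\
$3/2$ & $\tilde O(nm)$ & no & \cite{WZC23}\\
$1.4593+\varepsilon$ & $O(nm\log(1/\varepsilon))$ & yes & \cite{JO26}\\
$1.4353+\varepsilon$ & $O(nm\log(1/\varepsilon))$ & yes & \cite{EJO26}; new proof here\\
\bottomrule
\end{tabular}
\end{table}

Let $\gamma_j(y)\coloneqq\min\{k\in[m]\mid t_j(k)\le y\}$, or $\infty$ if there is
no such $k$. Like the works above, we use monotony to show that a job which does
not fit into a rectangle has more work than the area of that rectangle.

\begin{observation}\label{obs:mono}
If $t_j(a)\le y$, then $\gamma_j(y)\le a$, and $w_j(a)>ky$ for every integer $k$
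with $0\le k<\gamma_j(y)$.
\end{observation}

Indeed, for $1\le k<\gamma_j(y)$ we have $w_j(a)\ge k\,t_j(k)>ky$. Our subject is
the main theorem of~\cite{EJO26}. Running times count arithmetic operations, and
$\log\frac1\varepsilon$ is read as at least $1$.

\begin{theorem}[\cite{EJO26}]\label{thm:main}
Let $\varepsilon>0$ and $\lambda^*\coloneqq\frac{2\sqrt e}{2\sqrt e-1}$. For every
instance of CMMJS, a contiguous schedule of makespan at most
$(\lambda^*+\varepsilon)\opt$ can be computed in time
$O(nm\log\frac1\varepsilon)$.
\end{theorem}

By our definition of $\opt$, this covers the contiguous and the non-contiguous
problem.

The proof in~\cite{EJO26} starts from the three-shelf schedule of~\cite{JO26} and
branches on the number of empty machines. If there are few, it analyses a
procedure that repeatedly compresses the jobs of the upper shelf. If there are
many, the upper shelf holds one job. That case is treated with an interpolation
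parameter, a comparison of a sum with an integral, three monotonicity claims, and
separate calculations for two, three, and four machines. Two changes make these
steps unnecessary.
\begin{itemize}
\item We keep the empty machines for the last job of the upper shelf, and put the
other jobs greedily on the \emph{most} loaded machines still available. Each of
them has enough work to pay for the machines it covers (Lemma~\ref{lem:many}).
This replaces the compression procedure and the branching.
\item For the last job we integrate over time instead of over machines. If a job
of work $W$ cannot be completed by time $\lambda$, then the idle area before time
$1$ on the available machines is less than
$\frac W2+W\ln\frac{\lambda}{2(\lambda-1)}$. For $\lambda=\lambda^*$ this equals
$W$, contradicting the bound on the total work (Lemma~\ref{lem:one}).
\end{itemize}
In addition, no job is ever split, so contiguity never has to be restored.

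The other ingredients are known. The shelves, the pairing of short jobs, the
filling of empty machines, and the treatment of small jobs are due to Mouni\'e,
Rapine, and Trystram~\cite{MRT07}; see also~\cite[Section~4.1]{JL18}. The knapsack
problem, the packing of medium jobs, and the idea of trying every set of least
loaded machines for the last job are from~\cite{JO26}. The extremal load profile
is from~\cite{EJO26}, as is the idea of either moving an unpaired short job or
averaging its load with that of its neighbour. Fotakis, Matuschke, and
Papadigenopoulos~\cite{FMP19} integrate over a load threshold in a similar way for
unrelated machines. We prove everything we need, except for the classical
factor-$2$ estimate of $\opt$ that starts the binary search. The lower-bound
instance and the CPU/GPU extension of~\cite{EJO26} are not treated here.

\paragraph*{Organization of the Paper}
Section~\ref{sec:prelim} describes the algorithm. Section~\ref{sec:analysis}
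analyses the upper shelf and proves Theorem~\ref{thm:main}. The two preparatory
steps, which are adapted from earlier work, are proved in
Appendices~\ref{app:allotment} and~\ref{app:shelf}.

\subsection{Preliminaries}\label{sec:prelim}

We use dual approximation~\cite{HS87} and scale the current makespan guess to $1$.
Fix $\lambda\in[\lambda^*,\frac32]$ and put $h\coloneqq\lambda-1\le\frac12$. Since
$\sqrt e<\frac53$, we have
\begin{equation}\label{eq:sevenths}
\lambda\ge\tfrac{10}7,\qquad h\ge\tfrac37,\qquad 1-h\le\tfrac47,\qquad
1-\tfrac\lambda2\le\tfrac27 .
\end{equation}
We use these four bounds freely. The condition $\lambda\ge\lambda^*$ itself is
needed only once, in the equivalent form
\begin{equation}\label{eq:log}
\ln\frac{\lambda}{2h}\le\frac12 .
\end{equation}

An \emph{allotment} gives each job $j$ a number $\alpha_j\in[m]$ with
$t_j(\alpha_j)\le1$. We write $W_j\coloneqq w_j(\alpha_j)$. The allotment
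determines a \emph{type} and a \emph{size} for each job:
\[
\begin{array}{lll}
\text{\emph{tall},}   & \text{of size }\alpha_j,   & \text{if } t_j(\alpha_j)>1-h;\\
\text{\emph{medium},} & \text{of size }\alpha_j/2, & \text{if } h<t_j(\alpha_j)\le1-h;\\
\text{\emph{flat},}   & \text{of size }0,          & \text{if } t_j(\alpha_j)\le h.
\end{array}
\]
An allotment is \emph{admissible} if the total work $\sum_jW_j$ and the total size
are both at most $m$.

\begin{lemma}[after \cite{JO26}]\label{lem:allotment}
In time $O(nm)$ one can find an admissible allotment or conclude that $\opt>1$.
\end{lemma}

This is a knapsack computation; see Appendix~\ref{app:allotment}. The main task is
to turn the allotment into a schedule.

\begin{lemma}\label{lem:main}
From an admissible allotment, a contiguous schedule of makespan at most $\lambda$
can be computed in time $O(nm)$.
\end{lemma}

Fix an admissible allotment. Every job $j$ will run on at most $\alpha_j$
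machines, so its actual work will be at most $W_j$. A job is \emph{small} if
$t_j(1)\le h$, and \emph{big} otherwise. Small jobs are added at the very end. We
begin with a shelf of big jobs, which is constructed in Appendix~\ref{app:shelf}.

\begin{lemma}[First shelf, after \cite{MRT07,JO26}]\label{lem:shelf}
In time $O(nm)$ one can partition the big jobs into $S_1\sqcup S_2$ and schedule
$S_1$ contiguously, each job $j$ on at most $\alpha_j$ machines, such that the
following hold. Here $q$ denotes the number of empty machines.
\begin{enumerate}
\item[(a)] Each machine $i$ is busy exactly during an interval $[0,\load(i))$,
with $\load(i)\le\lambda$. The machines of load at most $1$ are consecutive, and
their loads are non-decreasing from left to right.
\item[(b)] Every non-empty machine is \emph{heavy}, meaning that its load exceeds
$\frac\lambda2$, with at most one exception. The exceptional machine runs a single
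job $x$, which uses no other machine.
\item[(c)] Every job $j\in S_2$ is flat and satisfies $W_j>\lambda q$.
\end{enumerate}
\end{lemma}

From now on, $\load(i)$ always refers to this shelf. If $x$ exists, we write
$\xi\coloneqq t_x(1)$; as $x$ is big, $h<\xi\le\frac\lambda2$. The jobs of $S_2$
form the upper shelf, and each of them will end exactly at time $\lambda$. A
machine is \emph{open} if its load is at most $1$ and it has not yet received a
job of $S_2$. Algorithm~\ref{alg:main} shows the whole procedure.

\begin{algorithm}[ht]
\caption{From an admissible allotment to a schedule}\label{alg:main}
\begin{algorithmic}[1]
\State Build the first shelf and the set $S_2$. \Comment{Lemma~\ref{lem:shelf}}
\While{$|S_2|\ge2$} \Comment{Lemma~\ref{lem:many}}
  \State Remove any job $j$ from $S_2$, and let $r$ be the rightmost open machine.
  \State Run $j$ on the $\gamma_j(\lambda-\load(r))$ rightmost open machines.
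\EndWhile
\State Run the last job of $S_2$, if any, on the leftmost open machines.
  \Comment{Lemma~\ref{lem:one}}
\State Add each small job to a machine whose total busy time is at most $1$.
\end{algorithmic}
\end{algorithm}

\section{A Short Analysis for Contiguous Monotone Moldable Job Scheduling}
\label{sec:analysis}

Call $\delta_i\coloneqq1-\load(i)$ the \emph{deficit} of machine $i$. We maintain
the following \emph{invariant}: the open machines are consecutive, they include
all machines that are not heavy, and
\begin{equation}\label{eq:inv}
\sum_{j\in S_2}W_j\;\le\sum_{i\text{ open}}\delta_i .
\end{equation}
It holds after the first shelf is built. Indeed,
$\sum_{j\in S_2}W_j\le m-\sum_i\load(i)=\sum_i\delta_i$ by admissibility, and the
machines that are not open at that point have negative deficit.

\begin{lemma}\label{lem:many}
If the invariant holds and $|S_2|\ge2$, then the next iteration of the loop places
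its job feasibly and preserves the invariant.
\end{lemma}

\begin{proof}
Let $j$ be the chosen job, and let $j'$ be another job of $S_2$. Let $s$ be the
number of heavy open machines; they are the $s$ rightmost open machines. A heavy
machine has deficit at most $\frac27$, and the machine of $x$ has deficit at most
$\frac47$. Thus the right side of~\eqref{eq:inv} is at most
$\frac27s+q+\frac47$.

We first show that $\gamma_j(h)\le s$. Otherwise $W_j>\frac37s$ by
Observation~\ref{obs:mono}, since $j$ is flat. Both $W_j$ and $W_{j'}$ exceed
$\max\{\frac37,\frac{10}7q\}$, because the jobs are big and by
Lemma~\ref{lem:shelf}(c). As $q$ is either $0$ or at least $1$, we get
\[
W_j+W_{j'}=\tfrac23W_j+\bigl(\tfrac13W_j+W_{j'}\bigr)
>\tfrac27s+\max\bigl\{\tfrac47,\tfrac{40}{21}q\bigr\}
\ge\tfrac27s+q+\tfrac47 ,
\]
which contradicts~\eqref{eq:inv}.

The algorithm gives $j$ exactly
$k\coloneqq\gamma_j(h+\delta_r)\le\gamma_j(h)\le\min\{s,\alpha_j\}$ machines. They
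are all heavy and have load at most $\load(r)$, so $j$ fits. Their total deficit
is at most $\delta_r+\frac27(k-1)$, and it remains to see that $W_j$ is at least
this large. For $k=1$ we have $W_j>\frac37>\delta_r$. For $k\ge2$,
Observation~\ref{obs:mono} gives
$W_j>(k-1)(h+\delta_r)\ge\delta_r+\frac27(k-1)$.
\end{proof}

\begin{lemma}\label{lem:one}
If the invariant holds and $S_2=\{j\}$, then $j$ can be placed on at most
$\alpha_j$ consecutive open machines so that it ends at time $\lambda$, possibly
after moving $x$. The makespan does not exceed $\lambda$.
\end{lemma}

\begin{proof}
We try two placements.
\begin{enumerate}
\item[(P1)] Suppose that for some $k$, the $k$-th open machine from the left has
load at most $\lambda-t_j(k)$. Take the least such $k$, and run $j$ on the $k$
leftmost open machines. Here $k\le\alpha_j$, because $t_j(\alpha_j)\le h$ and open
machines have load at most $1$.
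\item[(P2)] Suppose that $x$ exists, that $\gamma_j(\lambda)\le q+1$, and that
some heavy open machine $i$ has load at most $\lambda-\xi$. Move $x$ to machine
$i$, starting at time $\load(i)$. The $q+1$ leftmost open machines are now empty.
Run $j$ on the first $\gamma_j(\lambda)$ of them.
\end{enumerate}

Assume that neither applies, and put $W\coloneqq W_j$. For $\tau\in[0,1]$, let
$N(\tau)$ be the number of open machines of load at most $\tau$. Since (P1) fails,
$N(\tau)<\gamma_j(\lambda-\tau)$. As $\lambda-\tau\ge h\ge t_j(\alpha_j)$,
Observation~\ref{obs:mono} gives
\begin{equation}\label{eq:hyperbola}
N(\tau)<\frac{W}{\lambda-\tau}\qquad\text{for all }\tau\in[0,1].
\end{equation}
We compare $N$ with the function
\[
B(\tau)\coloneqq
\begin{cases}
W/\lambda & \text{if }0\le\tau<\lambda/2,\\
W/(\lambda-\tau) & \text{if }\lambda/2\le\tau\le1.
\end{cases}
\]
By~\eqref{eq:log} and~\eqref{eq:inv},
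\[
\int_0^1B(\tau)\,d\tau=\frac W2+W\ln\frac{\lambda}{2h}\;\le\;W\;\le
\sum_{i\text{ open}}\delta_i=\int_0^1N(\tau)\,d\tau .
\]
We obtain a contradiction by showing that $\int_0^1(B-N)>0$.

On $[\frac\lambda2,1]$ we have $B>N$ by~\eqref{eq:hyperbola}. We also have $B>q$
everywhere, by Lemma~\ref{lem:shelf}(c). If $x$ does not exist, then $N=q$ on
$[0,\frac\lambda2]$ and we are done. Otherwise $N=q$ on $[0,\xi)$ and $N=q+1$ on
$[\xi,\frac\lambda2]$, and one of three cases occurs.

\smallskip\noindent\textbf{Case 1 ($\gamma_j(\lambda)>q+1$):}
Observation~\ref{obs:mono} gives $W>\lambda(q+1)$, so $B>N$ everywhere.

\smallskip\noindent\textbf{Case 2 ($q\le1$):}
By~\eqref{eq:hyperbola} at $\tau=\xi$,
\[
\int_0^{\lambda/2}N=(q+1)\frac\lambda2-\xi\le\frac{(q+1)(\lambda-\xi)}2
<\frac W2=\int_0^{\lambda/2}B .
\]

\noindent\textbf{Case 3 ($\gamma_j(\lambda)\le q+1$ and $q\ge2$):}
Since (P2) fails, $N=q+1$ on the whole interval $[\xi,\lambda-\xi]$. This interval
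has midpoint $\frac\lambda2$, and it lies in $[0,1]$ because $\xi>h$. On its left
half, $B>q=N-1$. On its right half, $B\ge2W/\lambda>2q\ge N+1$. So the integral of
$B-N$ over the interval is non-negative, and $B>N$ outside it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Lemmas~\ref{lem:shelf}, \ref{lem:many}, and~\ref{lem:one},
Algorithm~\ref{alg:main} schedules all big jobs contiguously within $[0,\lambda]$.
Each machine works without a break from time $0$, and then runs at most one
further job, which ends at $\lambda$. Its idle time is therefore a single
interval.

Now take the small jobs one at a time. The work scheduled so far is at most
$\sum_jW_j\le m$, so some machine is busy for at most one unit of time. Its idle
interval has length at least $h$. Run the small job on this machine alone, at the
start of that interval. The idle time remains a single interval.

After the first shelf is built, each job is placed in time $O(m)$.
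\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a rational $\lambda$ with
$\lambda^*\le\lambda\le\min\{\frac32,\lambda^*+\frac\varepsilon2\}$; the first
$O(\log\frac1\varepsilon)$ terms of the series for $\sqrt e$ yield one. For
monotone jobs, the algorithm of Ludwig and Tiwari~\cite{LT94} computes a number
$\omega$ with $\omega\le\opt\le2\omega$ in time $O(n\log^2m)\subseteq O(nm)$;
see~\cite[Section~3]{JL18} for this formulation.

Accept a guess $d$ if Lemma~\ref{lem:allotment} finds an admissible allotment
after all processing times are divided by $d$. Every $d\ge\opt$ is accepted.
Bisect $[\omega,2\omega]$, keeping the lower end at most $\opt$ and the upper end
accepted. After $O(\log\frac1\varepsilon)$ rounds of time $O(nm)$ each, we have an
accepted guess $d\le(1+\frac\varepsilon3)\opt$. Lemma~\ref{lem:main} gives a
contiguous schedule of makespan at most
$\lambda d\le(\lambda+\frac\varepsilon2)\opt\le(\lambda^*+\varepsilon)\opt$.
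\end{proof}

\section{Conclusion}

Once the first shelf is built, the guarantee of~\cite{EJO26} follows from one
invariant and one integral. Inequality~\eqref{eq:log} is used only in
Lemma~\ref{lem:one}; every other step works for all
$\lambda\in[\frac{10}7,\frac32]$. Edler, Jansen, and Ohnesorge ask whether a
similarly fast algorithm can reach the ratio $\frac{10}7$. We leave this open. For
the algorithm given here, the only obstacle is the placement of the last job of
the upper shelf.

\appendix

\section{Finding an Admissible Allotment}\label{app:allotment}

This is the knapsack step of~\cite[Section~2.1]{JO26}, with $h$ in place of
$\frac37$.

\begin{proof}[Proof of Lemma~\ref{lem:allotment}]
Suppose that a schedule of makespan at most $1$ exists, and consider its
allotment. The total work is at most $m$. The times $h$ and $1-h$ cut $[0,1]$ into
pieces of length at most $h$, so every medium job is running at one or both of
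these times. Every tall job is running at both. Adding the numbers of machines in
use at the two times shows that twice the total size is at most $2m$. The
allotment is thus admissible.

Replace $\alpha_j$ by $\gamma_j(1)$, $\gamma_j(1-h)$, or $\gamma_j(h)$, according
to whether $j$ is tall, medium, or flat. This does not increase $\alpha_j$, and it
preserves the type of $j$. So neither work nor size increases, and there is an
admissible allotment that uses only these three options for each job.

Among all such allotments of total size at most $m$, dynamic programming finds one
of least work. For each prefix of the jobs and each total size in
$\{0,\frac12,1,\dots,m\}$, store the least possible work. There are $O(nm)$
entries, each computed from at most three earlier ones. If no allotment of work at
most $m$ is found, then $\opt>1$.
\end{proof}

\section{Constructing the First Shelf}\label{app:shelf}

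The construction combines~\cite[Lemma~6]{JO26} with the transformation rules
of~\cite{MRT07}.

\begin{proof}[Proof of Lemma~\ref{lem:shelf}]
Call a big job \emph{short} if $t_j(1)\le\frac\lambda2$. A \emph{block} is one job,
or two jobs run back to back on the same machines. Its \emph{width} is its number
of machines, and its \emph{height} is its duration. We group the big jobs that are
tall or medium into blocks as follows.
\begin{enumerate}
\item Pair up the short jobs, each pair on one machine. If one is left over, call
it $x$ and give it a machine of its own.
\item Among the other jobs, pair up the medium jobs with $\alpha_j=3$, each pair
on three machines. If one is left over, call it $z$.
\item Every remaining job $j$, including $z$, forms a block of width
$\gamma_j(\lambda)$.
\end{enumerate}
No job receives more than $\alpha_j$ machines.

\emph{Heights.} Every block other than $x$ has height in
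$(\frac\lambda2,\lambda]$. A pair has height more than $2h>\frac\lambda2$, and at
most $\lambda$ in rule~1 or $\frac87$ in rule~2. A job of width $1$ in rule~3 is
not short. A job of width $k\ge2$ in rule~3 has height more than
$\frac{k-1}k\lambda\ge\frac\lambda2$, by Observation~\ref{obs:mono} with $a=k$.

\emph{Widths.} The width of every block other than $x$ and $z$ is at most the
total size of its jobs. This is immediate for pairs and for tall jobs. A medium
job has $W_j\le\frac47\alpha_j\le\frac25\alpha_j\lambda$, so
$\gamma_j(\lambda)\le\lceil\frac25\alpha_j\rceil$ by Observation~\ref{obs:mono}.
This is at most $\frac12\alpha_j$ unless $\alpha_j\in\{1,3\}$. Medium jobs with
$\alpha_j=1$ are short, so the only exception in rule~3 is $z$. The widths of $x$
and $z$ exceed their sizes by at most $\frac12$ each. Hence the total width is at
most $m+1$.

\smallskip\noindent\textbf{Case 1 (total width at most $m$):}
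Go through the big flat jobs once. If fewer than $\gamma_j(\lambda)$ machines are
unclaimed by blocks, put $j$ into $S_2$. Otherwise add $j$ to the blocks. If it is
short, it is paired with $x$, or it becomes $x$ when there is no unpaired short
job. If it is not short, it forms a block of width $\gamma_j(\lambda)$. The height
bounds above apply to these blocks too.

The number of unclaimed machines never grows, and its final value is $q$. So every
$j\in S_2$ has $\gamma_j(\lambda)>q$, and Observation~\ref{obs:mono} gives~(c).
Leave the first $q$ machines empty, and start the blocks side by side at time $0$
in order of non-decreasing height. This gives (a) and~(b).

\smallskip\noindent\textbf{Case 2 (total width $m+1$):}
Both $x$ and $z$ exist, and both exceed their sizes by exactly $\frac12$. Thus $x$
is medium with $\alpha_x=1$, so $t_x(1)\le\frac47$. The block $z$ has width $2$
and height at most $\frac12W_z\le\frac67$.

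The blocks other than $x$ fill exactly $m$ machines. Start them side by side at
time $0$ in order of non-decreasing height, and append $x$ on machine~$1$. The
load of this machine becomes at most $\frac67+\frac47\le\lambda$ and more than
$\frac\lambda2+h>1$, so (a) holds. All machines are heavy, which gives (b) with no
exceptional machine. Let $S_2$ consist of all big flat jobs; then (c) holds
because $q=0$.

\smallskip
Forming the blocks takes time $O(m)$ per job. At most $\min\{n,m\}$ blocks are
sorted, so the total time is $O(nm)$.
\end{proof}

\end{document}
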